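# Joint Blind Source Separation without Independence: A Sharp Identifiability Threshold for Generic Gaussian Sources on Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint independent subspace analysis (JISA) and independent vector analysis (IVA) identify Gaussian mixtures by assuming that the sources form independent groups that extend across $K$ datasets. We show that such groups are not needed. In our model, each dataset is an invertible mixture of $n$ sources, and the covariance of all $Kn$ sources is generic, subject to the zeros of an unknown graph. The model is called identifiable if every explanation with at least as many zeros has the same mixing matrices, up to scale and order. Our main result concerns random graphs in which each pair of sources is uncorrelated with a fixed probability $q\in(0,1)$, with $K$ fixed and $n\to\infty$. With probability tending to one, the model is identifiable if $q>2/K$. If $q<2/K$, it is not even locally identifiable when the graph is known. Noise that is independent across datasets, with an unknown nonsingular covariance in each, moves the threshold to $2/(K-1)$. The noise-free result also holds for conditional independence graphs, and for arbitrary measurable injective mixing when the competing sources are Gaussian too. We also give a sufficient condition for individual graphs.**

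***Index Terms*—Blind source separation, dependent sources, identifiability, data fusion, coupled decompositions, Gaussian graphical models.**

## I. Introduction

This paper is a theoretical study of how much independence is needed to separate sources from several linked datasets. A single mixture of Gaussian sources with independent and identically distributed (i.i.d.) samples cannot be separated. Lahat and Jutten [1] showed that $K$ such mixtures can be separated jointly, except in special cases that they characterized. Their model, JISA, extends IVA [2], [3].

Both models assume that the sources split into mutually independent groups. With many small groups, almost every pair of sources must be uncorrelated. This is a strong requirement when the sources form a network, as brain regions or genes do. It also excludes the dependencies that one may wish to discover.

We replace the groups with an unknown graph. In the regime of our main theorem, the graph is connected, and each source is correlated with a fixed proportion of all the others. As in [1], there is no non-Gaussianity, temporal structure or nonstationarity to exploit.

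A count suggests what to hope for. The mixing matrices contain about $Kn^2$ unknowns. If a fraction $q$ of the pairs is uncorrelated, there are about $qK^2n^2/2$ equations, so $q$ cannot be smaller than $2/K$. The count does not show that the equations are independent, or that their solution is globally unique. Nor does it exclude the exponentially many other graphs. We prove that, for random graphs and generic covariances, all three difficulties disappear as soon as $q>2/K$. For example, ten datasets tolerate any fixed proportion of correlated pairs below 80%, at unknown locations.

Our proof specializes the covariance to one with a block structure. The linearized problem then splits into coupled Sylvester equations like those of [1, Eq. (55)], of which only a random subset is available. We treat these equations as an erasure code, and adapt the symmetry argument of Kudekar et al. [4] to determine when it can be decoded. This settles most of the unknowns. A dimension count, based on the diagonal term order for minors [5], removes the rest. The step from local to global uniqueness compares tangent spaces, an idea from rigidity theory [6], [7].

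### A. Notations

The sources are indexed by $V=V_1\cup\dots\cup V_K$, where $V_k$ belongs to dataset $k$ and $|V_k|=n$. "Block diagonal" refers to this partition. A *monomial* matrix is a permutation matrix times a nonsingular diagonal matrix. A *rectangle* $R$ is a set of rows times a set of columns, and $\mathbf E[R]$ is the corresponding submatrix. Numbers are *generic* if they are algebraically independent over $\mathbb Q$, which holds outside a set of Lebesgue measure zero. We write trdeg for transcendence degree, and w.h.p. for "with probability tending to one as $n\to\infty$". Varieties are complex.

### B. Outline

Section II defines the model. Section III reduces identifiability to a property of a linear system. Section IV reviews earlier results. Section V states our theorems, Section VI illustrates and discusses them, and Section VII concludes. The longer proofs are in the appendices.

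## II. Problem Formulation

### A. Model Assumptions

We observe $K\ge2$ datasets
$$\mathbf x^{[k]}=\mathbf A^{[k]}\mathbf s^{[k]}+\mathbf e^{[k]},\qquad k=1,\dots,K,\tag{1}$$
and write $\mathbf A=\oplus_k\mathbf A^{[k]}$. The assumptions are as follows.

- **(A1)** Each $\mathbf A^{[k]}$ is real, $n\times n$ and nonsingular.
- **(A2)** The vector $\mathbf s$ of all sources is zero-mean Gaussian, with nonsingular covariance $\mathbf S$ and i.i.d. samples.
- **(A3)** There is a graph $G$ on $V$ such that $S_{uw}=0$ whenever $u\ne w$ are not adjacent.
- **(A4)** In the *noise-free case*, $\mathbf e^{[k]}=\mathbf 0$. In the *noisy case*, the $\mathbf e^{[k]}$ are zero-mean Gaussian, independent of each other and of $\mathbf s$, with arbitrary unknown covariances.
- **(A5)** The entries of $\mathbf S$ that (A3) and symmetry leave free are generic.

Noise hides the diagonal blocks of $\mathbf S$. Accordingly, let $\mathcal B$ consist of all pairs $(k,l)$ in the noise-free case, and of those with $k\ne l$ in the noisy case. For each $k$, the number of blocks $(k,l)\in\mathcal B$ is
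$$\kappa=K\ \text{ (noise-free)},\qquad \kappa=K-1\ \text{ (noisy)}.$$
A pair of distinct sources is *visible* if it lies in a block of $\mathcal B$. Let $Z$ be the set of visible non-adjacent pairs. Let $\mathcal L$ be the space of symmetric matrices that vanish on $Z$.

### B. Identifiability

The complete graph fits any distribution with any mixing matrices. An unknown graph therefore calls for a parsimony requirement.

**Definition II.1.** A *competitor* is a model that satisfies (A1)–(A4), in the same case of (A4), gives the same distribution of observations, and has at least $|Z|$ visible non-adjacent pairs. Its graph is otherwise arbitrary, and it need not satisfy (A5). The model is *identifiable* if $\mathbf A^{-1}\widehat{\mathbf A}$ is monomial for every competitor $\widehat{\mathbf A}$.

In an identifiable model, the visible part of $G$ is also determined, up to relabeling within datasets. A model is *locally non-identifiable* if it has competitors with the same graph, and with $\widehat{\mathbf A}$ arbitrarily close to $\mathbf A$, for which $\mathbf A^{-1}\widehat{\mathbf A}$ is not monomial.

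## III. Rigidity and Strong Rigidity

Let $\mathcal E$ be the space of block diagonal matrices with zero diagonal. Its dimension is $Kn(n-1)$. Consider the system
$$(\mathbf{ES}+\mathbf{SE}^\top)_{uw}=Y_{uw}\quad\text{for all }\{u,w\}\in Z,\qquad\mathbf E\in\mathcal E.\tag{2}$$
For $\mathbf Y=\mathbf 0$, its solutions are the perturbations $\mathbf A(\mathbf I+\mathbf E)$ that the source and noise covariances can absorb to first order. These directions carry no Fisher information. Global uniqueness requires us to consider certain nonzero right-hand sides as well.

**Definition III.1.** $G$ is *rigid* if, for generic $\mathbf S\in\mathcal L$, system (2) with $\mathbf Y=\mathbf 0$ forces $\mathbf E=\mathbf 0$. It is *strongly rigid* if the same conclusion holds for all $\mathbf Y=\mathbf{ab}^\top+\mathbf{ba}^\top$ in which each of $\mathbf a,\mathbf b$ is supported in one dataset. In the noise-free case, we require this only when $\mathbf a=\mathbf b$, or when both supports are cliques of $G$.

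**Proposition III.2.** *If $G$ is strongly rigid, every model satisfying (A1)–(A5) is identifiable.*

*Proof.* Let a competitor have zero set $Z'$ and space $\mathcal L'$. Put $\mathbf H=\mathbf A^{-1}\widehat{\mathbf A}$. Then $\mathbf S\in\mathbf H\mathcal L'\mathbf H^\top$. In the noisy case, this relation does not depend on the diagonal blocks of $\mathbf S$. We may thus assume that $\mathbf S$ is generic in $\mathcal L$.

Let $\mathcal V$ be the closure of the union of the spaces $\mathbf B\mathcal L\mathbf B^\top$, over nonsingular block diagonal $\mathbf B$. Define $\mathcal V'$ likewise. Both varieties are irreducible and defined over $\mathbb Q$. Since $\mathcal V'$ contains $\mathbf S$, it contains $\mathcal L$, and hence $\mathcal V$.

The differential of the parametrization of $\mathcal V$ at $(\mathbf I,\mathbf S)$ has image
$$\mathcal T=\mathcal L+\{\mathbf{ES}+\mathbf{SE}^\top:\mathbf E\in\mathcal E\}.$$
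By rigidity, $\dim\mathcal T=\dim\mathcal L+\dim\mathcal E$. Diagonal matrices $\mathbf B$ preserve $\mathcal L'$, so
$$\dim\mathcal T\le\dim\mathcal V\le\dim\mathcal V'\le\dim\mathcal L'+\dim\mathcal E\le\dim\mathcal T.$$
Thus $\mathcal V=\mathcal V'$ and $\dim\mathcal L=\dim\mathcal L'$.

The singular locus of $\mathcal V$ is a proper subvariety, defined over $\mathbb Q$ and invariant under all $\mathbf B$. It cannot contain $\mathbf S$. Hence $\mathcal T$ is the tangent space at $\mathbf S$. The linear space $\mathbf H\mathcal L'\mathbf H^\top$ lies in $\mathcal V$ and contains $\mathbf S$, so it lies in $\mathcal T$.

This space is spanned by the matrices $\mathbf Y=\mathbf h_u\mathbf h_v^\top+\mathbf h_v\mathbf h_u^\top$ with $\{u,v\}\notin Z'$, including $u=v$, where $\mathbf h_u$ are the columns of $\mathbf H$. For each such $\mathbf Y$, system (2) has a solution. Strong rigidity then gives $\mathbf Y\in\mathcal L$. In the noise-free case, apply it first to $u=v$, which shows that every $\mathbf h_u$ is supported on a clique. Comparing dimensions, we obtain $\mathbf H\mathcal L'\mathbf H^\top=\mathcal L$.

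Finally, let $\mathbf D$ be diagonal with distinct entries, and put $\mathbf E=\mathbf{HDH}^{-1}$. Then $\mathbf{ES}+\mathbf{SE}^\top\in\mathbf H\mathcal L'\mathbf H^\top=\mathcal L$. The off-diagonal part of $\mathbf E$ therefore solves (2) with $\mathbf Y=\mathbf 0$, and vanishes. So $\mathbf H$ is monomial. ∎

**Proposition III.3.** *Assume (A1)–(A5), with nonsingular noise covariances in the noisy case. If $|Z|<Kn(n-1)$, the model is locally non-identifiable.*

*Proof.* Let $\widetilde{\mathbf S}\in\mathcal L$ be the covariance of $\mathbf A^{-1}\mathbf x$. Consider the real map $(\mathbf H,\mathbf S')\mapsto\mathbf{HS}'\mathbf H^\top$, with $\mathbf H$ nonsingular block diagonal and $\mathbf S'\in\mathcal L$. Its rank depends only on the blocks of $\mathbf S'$ in $\mathcal B$. By (A5), the rank is maximal at $(\mathbf I,\widetilde{\mathbf S})$, and hence constant nearby.

The fiber through this point is thus locally a manifold of dimension at least $Kn^2-|Z|>Kn$. On it, $\mathbf S'$ is a smooth function of $\mathbf H$. It therefore contains non-diagonal $\mathbf H$ arbitrarily close to $\mathbf I$. These give the required competitors. In the noisy case, the small changes in the diagonal blocks are assigned to the noise. ∎

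## IV. Previous Related Identifiability Results

The closest results are those for Gaussian IVA [2], [3] and JISA [1]. In our terms, they concern disjoint unions of cliques, with competitors of the same form. Within their assumptions they describe every exceptional covariance, whereas our results are generic.

Dependent sources have been identified by other means. Morioka and Hyvärinen [8] allow an unknown graph between separately mixed groups of variables, but their conditions on the potentials exclude the Gaussian case. Yao et al. [9] identify blocks of variables that several views share exactly. Zhang et al. [10] and Xu et al. [11] use data from several distributions or domains. For nonlinear multi-view canonical correlation analysis, Han et al. [12] identify the jointly correlated subspaces. To our knowledge, no earlier result gives a threshold for recovering individual Gaussian sources, linked by an unknown dense graph, from one joint distribution.

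## V. Main Result: Identifiability without Independent Groups

We start with a condition that can be checked on a given graph.

**Theorem V.1.** *Suppose that, for every ordered pair of distinct sources $u,v$ in one dataset, at least $13n$ sources in the other datasets are adjacent to $v$ but not to $u$. Then every noisy model satisfying (A1)–(A5) is identifiable.*

The proof is in Appendix B. This condition requires many datasets. For random graphs, we obtain the exact threshold for every $K$.

**Theorem V.2.** *Fix $K\ge2$ and $q\in(0,1)$. Let each pair of sources be non-adjacent with probability $q$, independently. Then w.h.p. the following holds for all models with graph $G$ that satisfy (A1)–(A5).*

1. *If $q>2/\kappa$, the model is identifiable.*
2. *If $q<2/\kappa$, the model is locally non-identifiable. In the noisy case, this part assumes nonsingular noise covariances.*

Part 2 follows from Proposition III.3, because $|Z|=(q+o(1))K\kappa n^2/2$ w.h.p. For part 1, Appendices C and D prove that $G$ is strongly rigid w.h.p.

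We next allow conditional independence and nonlinear mixing.

**Theorem V.3.** *Let $G$ be as in Theorem V.2, with $q>2/K$. Then w.h.p. it has the following property. Let $\mathbf s$ satisfy (A2), and let (A3) and (A5) hold for $\mathbf S$ (respectively, for $\mathbf S^{-1}$). Let $\mathbf x^{[k]}=f^{[k]}(\mathbf s^{[k]})$, where the $f^{[k]}$ are Borel injections of $\mathbb R^n$ into Euclidean spaces.*

*Suppose that Borel injections $\hat f^{[k]}$ and sources $\hat{\mathbf s}$ satisfying (A2) give the same joint distribution. Suppose also that $\widehat{\mathbf S}$ (respectively, $\widehat{\mathbf S}^{-1}$) has at least as many zeros as its counterpart. Then each $(\hat f^{[k]})^{-1}\circ f^{[k]}$ equals a monomial linear map almost everywhere.*

*Proof.* For linear mixing, this is Theorem V.2, applied to the covariance or to its inverse $\mathbf A^{-\top}\mathbf S^{-1}\mathbf A^{-1}$. It remains to show that the distribution of $\mathbf x$ determines the linear span of the entries of $\mathbf s^{[k]}$, as functions of $\mathbf x^{[k]}$. We use the Hermite expansion of [13] and discard products of earlier eigenfunctions, as in [14].

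Let $\Theta$ act on $L^2(\mathbf x^{[k]})$ by conditioning first on the other datasets and then on $\mathbf x^{[k]}$. Let $z_1,\dots,z_n$ be the canonical variates of $\mathbf s^{[k]}$ against all other sources, with squared canonical correlations $\lambda_i<1$. The products $\prod_i\mathrm{He}_{r_i}(z_i)$ form an eigenbasis of $\Theta$, with eigenvalues $\prod_i\lambda_i^{r_i}$.

W.h.p., $G$ has a perfect matching between any two datasets. In a two-block partition, a positive definite matrix and its inverse have off-diagonal blocks of equal rank. So all $\lambda_i$ are positive in both versions of the theorem. Thus $\Theta$ is injective, and the canonical correlations of $\hat{\mathbf s}$ are positive too.

For $0<\lambda<1$, the eigenfunctions with eigenvalue above $\lambda$ generate $\mathcal F_\lambda=\sigma(z_i:\lambda_i>\lambda)$. A Hermite product with eigenvalue $\lambda$ is either a single $z_i$ or is $\mathcal F_\lambda$-measurable. Hence $\operatorname{span}\{z_i:\lambda_i=\lambda\}$ is the part of the $\lambda$-eigenspace orthogonal to $L^2(\mathcal F_\lambda)$. This description involves only $\Theta$, so it gives the same span for $\hat{\mathbf s}$. ∎

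## VI. Illustration and Discussion

**Example VI.1.** Theorem V.2 gives the following critical proportions $1-2/\kappa$ of correlated pairs. An entry of 0 means that no fixed positive proportion is tolerated.

| $K$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Noise-free | 0 | 1/3 | 1/2 | 4/5 | 49/50 |
| Noisy | 0 | 0 | 1/3 | 7/9 | 97/99 |

Unknown noise thus costs exactly one dataset. Whether noise can destroy identifiability was asked for JISA in [1, Section VIII-D]. In the present model it does so throughout the range $2/K<q<2/(K-1)$.

**Example VI.2.** In the noisy case, suppose that every neighbor of $v$ in another dataset is also adjacent to $u$, where $u\neq v$ belong to one dataset. Adding a multiple of $s_v$ to $s_u$ preserves all visible zeros, so $G$ is not rigid. This explains the form of the condition in Theorem V.1.

Its order of magnitude is also correct. Take a random graph with $K$ large and $q$ just below $2/(K-1)$. The counts in Theorem V.1 are then close to $2n$, yet the model is not identifiable. So 13 cannot be replaced by a constant below 2.

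The positive results for linear mixing use only covariances, so they also apply to non-Gaussian sources with finite variances. We do not treat $q=2/\kappa$, or random graphs whose edge density tends to zero. Nor do we provide an efficient algorithm or a finite-sample bound.

## VII. Conclusion

The link among datasets can identify Gaussian sources that contain no independent groups, together with the visible part of their dependence graph. For generic covariances on dense random graphs, the critical fraction of zeros is $2/K$ without noise and $2/(K-1)$ with unknown noise. Knowing the graph in advance would not lower either threshold.

## Appendix A: Algebraic and Probabilistic Tools

**Lemma A.1.** *Let $x_1,\dots,x_d$ be algebraically independent over a field $\mathbb F_0$. Suppose they satisfy a linear system of rank $r$ whose coefficients and right-hand side lie in $\mathbb F\supseteq\mathbb F_0$. Then $r\le\operatorname{trdeg}(\mathbb F/\mathbb F_0)$.*

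*Proof.* We have $d\le\operatorname{trdeg}(\mathbb F(x_1,\dots,x_d)/\mathbb F_0)\le\operatorname{trdeg}(\mathbb F/\mathbb F_0)+d-r$. ∎

Order matrix positions by $(u,v)<(u',v')$ if $u<u'$ and $v<v'$. *Chains* and *antichains* refer to this order. An antichain can be listed with rows nondecreasing and columns nonincreasing. In an $N\times N$ matrix it has at most $2N-1$ elements.

A chain of off-diagonal positions, viewed as arcs $u\to v$, consists of disjoint paths and cycles. By taking alternate arcs, we can keep at least a third of it so that no index is both a row and a column. We call the result *separated*.

**Lemma A.2.** *Let $\mathbf E^*$ be a matrix, and let $\Gamma$ be a set of positions whose antichains have at most $\ell$ elements. Let $\mathcal Y$ be the cone of matrices $\mathbf E$ supported on $\Gamma$ with $\operatorname{rank}\mathbf E[R]\le\operatorname{rank}\mathbf E^*[R]$ for all rectangles $R$. Then some chain $C\subseteq\Gamma$ satisfies $\dim\mathcal Y\le\ell|C|$ and*
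$$|C\cap R|\le\operatorname{rank}\mathbf E^*[R]\quad\text{for all }R.\tag{3}$$

*Proof.* Order the variables lexicographically, row by row. The leading monomial of any minor is its main diagonal. The initial ideal of $\mathcal Y$ therefore contains the variables outside $\Gamma$, and the product of the variables along any chain that violates (3).

The zero set of the initial ideal is a union of coordinate subspaces, of the same dimension as $\mathcal Y$. So there is a set $\Delta\subseteq\Gamma$ of size $\dim\mathcal Y$ all of whose chains satisfy (3). Let $C$ be a longest chain in $\Delta$. By Mirsky's theorem, $\Delta$ is a union of $|C|$ antichains. ∎

We also use the following published facts.

**(F1)** [15] Let $h(t)$ be the probability of an increasing event for independent Bernoulli$(t)$ variables. Its derivative is the sum of the probabilities that each variable is pivotal. If $\pi(t)$ is the largest of these, then $h'\ge c\,h(1-h)\log(1/\pi)$. On any compact subinterval of $(0,1)$, the constant $c>0$ depends only on the subinterval.

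**(F2)** [16] A list of $N$ polynomials of degree at most 2 in $d$ variables has at most $\binom{2N+d}{d}$ zero patterns.

**(F3)** (Harris's inequality [17].) Under a product measure, an increasing event and a decreasing event are nonpositively correlated.

**(F4)** [17] A random bipartite graph with $N$ vertices on each side, and independent edges whose probabilities are bounded below by a positive constant, lacks a perfect matching with probability $e^{-\Omega(N)}$.

The Chernoff and bounded-differences inequalities are also in [17].

## Appendix B: Proof of Theorem V.1

We verify strong rigidity. Let $\mathbf E^*$ solve (2). The visible entries of $\mathbf Y$ involve at most one pair of datasets, whose equations we discard. Each ordered pair $u,v$ retains at least $12n$ of the sources counted in the hypothesis.

Apply Lemma A.2 to the $j$th diagonal block of $\mathbf E^*$, with $\Gamma$ the set of off-diagonal positions. This gives a chain $C_j$. The cone contains that block and is defined over $\mathbb Q$. Hence
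$$\operatorname{trdeg}\mathbb Q(\mathbf E^*)\le(2n-1)\sum_j|C_j|.$$

Choose a separated third of $C_j$, with rows $I_j$ and columns $J_j$. Let $r_{jl}$ count the triples $(u,v,w)$ in which $(u,v)$ is a chosen position, and $w\in V_l$ is adjacent to $v$ but not to $u$.

For a retained pair $\{j,l\}$, regard (2) as a linear system in the entries of $\mathbf S$. Select the equations $\{u,w\}$ with $u\in I_j$, and the variables $S_{vw}$ with $v\in J_j$. Since $I_j\cap J_j=\emptyset$, the selected coefficient matrix is a direct sum, over $w\in V_l$, of submatrices of $\mathbf E^*$. By (3), its rank is at least $r_{jl}$.

The system for $\{j,l\}$ thus has rank at least $(r_{jl}+r_{lj})/2$. Different pairs use different variables. Lemma A.1 gives
$$\frac12\sum_j\frac{|C_j|}{3}\,12n\le(2n-1)\sum_j|C_j|.$$
So every chain is empty, every cone has dimension zero, and $\mathbf E^*=\mathbf 0$. ∎

## Appendix C: A Sampled System of Coupled Sylvester Equations

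From now on, $K$ and $q\in(2/\kappa,1)$ are fixed. In particular, $\kappa\ge3$ and $(\kappa-1)q>4/3$.

A *site* is a single dataset in the noise-free case, and a pair of datasets in the noisy case. Its blocks are the $(k,l)\in\mathcal B$ with both $k$ and $l$ in the site. Two sites are *compatible* if they are equal or disjoint. Given a site, every dataset belongs to a site compatible with it.

For a large integer $m$, consider
$$\mathbf X^{[k,l]}=\mathbf E^{[k]}\mathbf T^{[k,l]}+\mathbf U^{[k,l]}\mathbf F^{[l]\top},\qquad(k,l)\in\mathcal B.\tag{4}$$
Every matrix dimension in (4) is $m$ or $m+1$. The entries of the $\mathbf T^{[k,l]}$ and $\mathbf U^{[k,l]}$ are jointly generic, and the unknowns are $(\mathbf E,\mathbf F)$. We view the $\mathbf X^{[k,l]}$ as blocks of one array $\mathbf X$. Its rows correspond to the rows of the $\mathbf E^{[k]}$, and its columns to the rows of the $\mathbf F^{[l]}$.

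**Lemma C.1.** *Let $\gamma=1/200$, let $m\ge200$, and discard the blocks of one site. Delete at most $\gamma m$ rows and at most $\gamma m$ columns of $\mathbf X$, with the corresponding rows of $\mathbf E$ and $\mathbf F$. Suppose that each remaining block has at most $\gamma m$ nonzero entries in each row and column. Then the remaining rows of $\mathbf E$ and $\mathbf F$ vanish.*

In particular, the map $(\mathbf E,\mathbf F)\mapsto\mathbf X$ is injective.

*Proof.* Put $M=m+1$. Form a bipartite graph whose vertices are the $2K$ truncated unknown matrices and whose edges are the retained blocks. Give a vertex of rank $\rho$ the weight $d=\rho(2M-\rho)$. This bounds the transcendence degree of its entries, and $M\rho\le d\le2M\rho$.

Consider an edge whose ends have ranks $\rho,\rho'$ and weights $d,d'$. Choose a set $I$ of $\rho$ independent rows of $\mathbf E^{[k]}$, and a set $J$ of $\rho'$ independent rows of $\mathbf F^{[l]}$. The entries of $\mathbf X^{[k,l]}$ in rows $I$ or columns $J$ are independent linear forms in $(\mathbf T^{[k,l]},\mathbf U^{[k,l]})$. Indeed, $\mathbf U^{[k,l]}$ can prescribe the columns $J$. The columns of $\mathbf T^{[k,l]}$ outside $J$ can then prescribe the rest of the rows $I$.

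The number of these entries that vanish is at least
$$(1-3\gamma)M(\rho+\rho')-\rho\rho'\ \ge\ (\tfrac12-3\gamma)(d+d').$$
Different blocks use different variables, so Lemma A.1 yields
$$(\tfrac12-3\gamma)\sum_i\deg(i)\,d_i\le\sum_id_i.\tag{5}$$
If $\kappa\ge4$, all degrees are at least 3, and all weights vanish.

If $\kappa=3$, each vertex of degree 2 has two neighbors of degree 3. Say that this vertex is $\mathbf E^{[k]}$, and that its neighbors have weights $d',d''$. In its two blocks, the rows $I$ give at least $2(1-3\gamma)M\rho$ independent equations on $\mathbf T$. Their coefficients are the entries in the rows $I$ of $\mathbf E^{[k]}$, of which there are at most $M\rho$. Their right-hand sides come from two truncated matrices $\mathbf U^{[k,l]}\mathbf F^{[l]\top}$. By their ranks, these have transcendence degrees at most $d'$ and $d''$.

Lemma A.1 gives $(1-6\gamma)M\rho\le d'+d''$, so $d\le3(d'+d'')$. Let $w_2,w_3$ be the total weights of the vertices of degrees 2 and 3. Then $w_2\le9w_3$, while (5) gives
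$$(\tfrac12-9\gamma)w_3\le6\gamma w_2\le54\gamma w_3.$$
Hence $w_3=w_2=0$. ∎

**Lemma C.2.** *Fix $t_1\in(2/\kappa,1)$ and $\varepsilon>0$. Sample the entries of $\mathbf X$ independently with probability $t_1$. Except with probability $e^{-\Omega(m^2)}$, the space of $(\mathbf E,\mathbf F)$ for which all sampled entries vanish has dimension at most $\varepsilon m^2$.*

*Proof.* Set $O(m)$ unknowns to zero and ignore the surplus rows and columns. This reduces the problem to the case in which all dimensions equal $m$. There are then $N=K\kappa m^2$ linear forms, of total rank $2Km^2$.

Relabeling rows within a dataset, or columns within a dataset, only renames unknowns and generic coefficients. So does any relabeling of row datasets and column datasets that preserves $\mathcal B$. These operations preserve linear dependence and act transitively on the entries.

At sampling rate $t$, let $h(t)$ be the probability that a given entry lies in the span of the other sampled entries. The expected sampled rank has derivative $N(1-h(t))$. Therefore
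$$\int_0^1(1-h(t))\,dt=2/\kappa.$$
Fix $t_0\in(2/\kappa,t_1)$. Since $h$ is increasing, $h(t_0)\ge1-2/(\kappa t_0)>0$.

Under the relabelings that fix the given entry, every other entry has an orbit of size at least $m-1$. Hence $\pi\le h'/(m-1)$ in (F1). Considering the cases $h'\ge\sqrt m$ and $h'<\sqrt m$, we obtain $h'\ge c'h(1-h)\log m$ on $[t_0,t_1]$. Thus $h(t_1)\to1$.

The expected nullity is $N\int_{t_1}^1(1-h)\,dt=o(m^2)$. One sampled entry changes the nullity by at most one, so bounded differences complete the proof. ∎

We need exact recovery, in the presence of a perturbation and some erasures. For a site $D$ and a set $P$ of entries, consider the arrays that have rank at most one on each block of $D$ and vanish elsewhere. Let $\mathcal C_D(P)$ be the closure of their restrictions to $P$. An *erasure at a site $D'$* consists of the entries of its blocks that lie in at most two specified rows or at most two specified columns.

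**Definition C.3.** A set $P$ of entries is *good* if, for all compatible sites $D,D'$ and every erasure $Q$ at $D'$,
$$\mathbf X|_{P\setminus Q}\in\mathcal C_D(P\setminus Q)\quad\Longrightarrow\quad(\mathbf E,\mathbf F)=\mathbf 0.$$
Otherwise it is *bad*. Every superset of a good set is good.

**Proposition C.4.** *There is $c=c(K,q)>0$ such that, for all large $m$, a sample $P$ of rate $q$ is bad with probability at most $e^{-cm}$.*

*Proof.* Write $P=P_1\cup P_2$, for independent samples of rates $t_1\in(2/\kappa,q)$ and $t_2>0$. Put $\xi=1/(400\kappa)$. For small enough fixed $\varepsilon>0$, the following hold except with probability $e^{-\Omega(m)}$.

- (a) Each row and column of each block has at least $(q-\xi)m$ entries in $P$.
- (b) Each rectangle within a block, with both sides at least $\varepsilon m$, meets $P$.
- (c) Whenever $\mathbf X$ agrees on $P$ with a matrix $\mathbf W$ of rank at most $5\varepsilon m$, they differ in at most $\xi^2m^2$ entries of the blocks in $\mathcal B$.

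Chernoff and union bounds give (a) and (b). For (c), condition on a sample $P_1$ that satisfies Lemma C.2. Any solution of $\mathbf X=\mathbf W$ on $P_1$ is a fixed linear function of $\mathbf W$ plus an element of the kernel. Factor $\mathbf W$ into two thin matrices. The entries of $\mathbf X-\mathbf W$ are then fixed polynomials of degree at most 2 in at most $12K\varepsilon m^2$ variables.

By (F2), there are at most $\exp(O(\varepsilon\log(1/\varepsilon))m^2)$ possible supports. A support of size above $\xi^2m^2$ misses $P_2$ with probability at most $\exp(-t_2\xi^2m^2)$. A union bound proves (c).

Now assume (a)–(c), and let $\mathbf X|_{P\setminus Q}\in\mathcal C_D(P\setminus Q)$. In a block of $D$, take a sequence of matrices $\mathbf{ab}^\top$ whose restrictions converge to $\mathbf X$. Along a subsequence, the orderings of the $|a_u|$ and of the $|b_w|$ are constant. Let $I$ and $J$ index the $\lceil\varepsilon m\rceil+2$ largest values in each.

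By (b), $I\times J$ meets $P\setminus Q$. So the entries $a_ub_w$ with $u\notin I$ and $w\notin J$ stay bounded. A further subsequence of them converges to a matrix of rank at most one. Fill in the rows $I$, the columns $J$ and the erasure $Q$ with the values of $\mathbf X$. We obtain a matrix $\mathbf W$ of rank at most $5\varepsilon m$ that agrees with $\mathbf X$ on $P$, and vanishes outside $Q$ and the blocks of $D$.

Delete the rows and columns that define $Q$, and those in which $\mathbf X-\mathbf W$ has more than $\xi m$ nonzero entries. By (c), at most $2\xi m$ of each are deleted. By Lemma C.1, the remaining rows of $\mathbf E$ and $\mathbf F$ vanish.

A deleted row of $\mathbf E^{[k]}$ meets at least $\kappa-1$ blocks that belong to neither $D$ nor $D'$. In these blocks, each sampled entry in an undeleted column says that this row annihilates a column of $\mathbf T^{[k,l]}$. By (a), there are at least $(\kappa-1)(q-3\xi)m\ge m+1$ such generic columns. So the row vanishes. The same argument applies to $\mathbf F$. ∎

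## Appendix D: Strong Rigidity of the Random Graph

Put $p=1-q$ and
$$\delta=e^{-cm},\qquad\theta=10\delta^{1/4},\qquad\eta=3K\theta,\qquad\mu=\frac{pq}{90Km^2}.$$
Fix $m$ so large that Proposition C.4 applies and $\eta<\mu^2/4$. From here on, only $n$ grows.

### A. A Block Structure inside the Graph

Let $\nu=\lfloor n/(2m)\rfloor$. Before drawing $G$, split each dataset into $2m$ *full layers* of size $\nu$ and one remainder layer. Call $m$ of the full layers and the remainder layer *positive*, and the others *negative*.

A *scaffold* partitions $V$ into $\nu$ positive and $\nu$ negative *cells*. It also pairs each cell $\alpha$ with a partner $\bar\alpha$ of the opposite sign. A cell contains one source from each full layer of its sign. A positive cell also contains at most one source from each remainder layer. Thus each cell has $m$ or $m+1$ sources per dataset.

We say that $G$ contains the scaffold if each cell is completely joined to its partner. W.h.p., $G$ contains one. To see this, fix the positive cells, and use (F4) to match each negative layer to them.

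For a scaffold, let $\mathbf S_0$ be symmetric, with generic entries between partner cells and zeros elsewhere. Then
$$(\mathbf{ES}_0+\mathbf S_0\mathbf E^\top)_{\alpha\beta}
=\mathbf E_{\alpha\bar\beta}(\mathbf S_0)_{\bar\beta\beta}+(\mathbf S_0)_{\alpha\bar\alpha}\mathbf E_{\beta\bar\alpha}^\top.\tag{6}$$
For $\beta\notin\{\alpha,\bar\alpha\}$, this is system (4). Call $\alpha\times\bar\beta$ a *bad tile* if $Z\cap(\alpha\times\beta)$ is bad for this system. Order $V$ so that cells are intervals and partners are consecutive. A *staircase* is a sequence of distinct tiles with nondecreasing row cells and nonincreasing column cells.

First fix a scaffold independently of $G$. Distinct unordered pairs of cells are bad independently, each with probability at most $\delta$. Each pair accounts for two tiles. For $\ell=\lceil\theta\nu\rceil$, the probability of a staircase of $\ell$ bad tiles is therefore at most
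$$\binom{2\nu+\ell}{\ell}^{2}\delta^{\ell/2}\le\left(\frac{9e^2\delta^{1/2}}{\theta^2}\right)^{\ell}\longrightarrow0.\tag{7}$$

Now enumerate all scaffolds, and select the first that $G$ contains. Conditioning on this choice makes its edges present and imposes a decreasing event on the other edges. The event in (7) is increasing in those other edges. By (F3), bound (7) also holds for the selected scaffold. For it, $\mathbf S_0\in\mathcal L$.

W.h.p., $G$ thus has the following properties.

- **(G1)** It contains a scaffold with no staircase of $\lceil\theta\nu\rceil$ bad tiles.
- **(G2)** For every full layer $B$ and distinct $u,v\notin B$, at least $pq\nu/2$ sources in $B$ are adjacent to $v$ but not to $u$.
- **(G3)** For every $u\in V_k$ and every site containing $k$, the set $V_k\setminus\{u\}$ can be matched into the non-neighbors of $u$ outside that site.
- **(G4)** Every clique has $O(\log n)$ vertices.

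Properties (G2) and (G4) follow from Chernoff and union bounds. For (G3), there are at least $n$ such non-neighbors with exponentially high probability, since $(\kappa-1)q>4/3$. Condition on the edges at $u$, and apply (F4).

The rest of the proof is deterministic.

### B. Confining the Solution

Fix a site $D$ and a generic $\mathbf S\in\mathcal L$. Let $\mathbf Y=\mathbf{ab}^\top+\mathbf{ba}^\top$. In the noise-free case, $\mathbf a=\mathbf b$ is supported in $D$. In the noisy case, $\mathbf a$ and $\mathbf b$ are supported in the two datasets of $D$, respectively. Suppose that $\mathbf E^*\in\mathcal E$ satisfies (2), except on a set $Z_0$ of at most $\sqrt n$ pairs.

**Claim.** *The blocks of $\mathbf E^*$ in the datasets outside $D$ vanish.*

Let $\Gamma$ consist of the positions $(u,v)$, with $u\ne v$ in one dataset, that lie in a tile $\alpha\times\bar\beta$ of one of three kinds:

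- bad tiles;
- tiles with $\beta\in\{\alpha,\bar\alpha\}$;
- tiles for which $Z_0$ meets $\alpha\times\beta$.

An antichain passes through a staircase of tiles. It meets at most three tiles of the second kind, and there are at most $2\sqrt n$ of the third. By (G1), an antichain in $\Gamma$ has at most
$$2K(m+1)(\theta\nu+3+2\sqrt n)\le\eta n$$
elements for large $n$. Apply Lemma A.2 to $\mathbf E^*$ and $\Gamma$. We obtain a cone $\mathcal Y$ and a chain $C$ satisfying (3), with $\dim\mathcal Y\le\eta n|C|$.

### C. Testing with a Few Covariance Entries

A *test* consists of a subset $J$ of a layer in some $V_j$, and a different full layer $B$. Their datasets must together form a site $D'$ compatible with $D$. For $w\in B$, put
$$R_w=\{u\in V_j\setminus(J\cup B):\{u,w\}\in Z\setminus Z_0\}\times\{v\in J:v\text{ adjacent to }w\}.$$
The *score* of the test is $r=\sum_{w\in B}\operatorname{rank}\mathbf E^*[R_w]$.

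*Upper bound.* We show that
$$r\le\eta n|C|+\begin{cases}2n,&D'=D,\\0,&D'\ne D.\end{cases}\tag{8}$$
Call the free entries $S_{vw}$ with $v\in J$ and $w\in B$ *fresh*. Let $\mathbb F_0$ be generated over $\mathbb Q$ by the other entries of $\mathbf S$. Fresh entries occur only in the equations that lie in the blocks of $D'$ and have an endpoint in $J\cup B$. Remove these pairs from $Z\setminus Z_0$, leaving a set $P$.

For $\mathbf S'\in\mathcal L$, let $\mathcal Y(\mathbf S')$ be the cone of $\mathbf E\in\mathcal E$ with two properties:

- $\operatorname{rank}\mathbf E[R]\le\operatorname{rank}\mathbf E^*[R]$ for all rectangles $R$;
- $(\mathbf{ES}'+\mathbf S'\mathbf E^\top)|_P$ lies in the closure of the set of all $\mathbf Y'|_P$, where $\mathbf Y'$ has the form allowed for $\mathbf Y$.

These conditions define a closed family of cones over $\mathbb Q$, and do not involve the fresh entries. The cone $\mathcal Y(\mathbf S)$ contains $\mathbf E^*$ and is defined over $\mathbb F_0$. Dimension is upper semicontinuous in a closed family of cones, and $\mathbf S$ is generic. Therefore
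$$\operatorname{trdeg}(\mathbb F_0(\mathbf E^*)/\mathbb F_0)\le\dim\mathcal Y(\mathbf S)\le\dim\mathcal Y(\mathbf S_0).$$

Each cell contains at most two sources of $J\cup B$. So the removed pairs form an erasure at $D'$ in each system (6). By Definition C.3, every element of $\mathcal Y(\mathbf S_0)$ is supported on $\Gamma$. Thus $\mathcal Y(\mathbf S_0)\subseteq\mathcal Y$, and the transcendence degree above is at most $\eta n|C|$.

Now use the equations $\{u,w\}\in Z\setminus Z_0$ with $w\in B$ and $u\in V_j\setminus(J\cup B)$. As a system in the fresh entries, they have coefficient matrix $\oplus_w\mathbf E^*[R_w]$, of rank $r$. If $D'\ne D$, their right-hand sides lie in $\mathbb F_0(\mathbf E^*)$. If $D'=D$, we must also adjoin the at most $2n$ nonzero entries of $\mathbf a$ and $\mathbf b$. Lemma A.1 proves (8).

*Lower bound.* Let $C'$ be a nonempty chain of off-diagonal positions within datasets that satisfies (3). We construct a test with
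$$r\ge\mu n|C'|.\tag{9}$$
At least a fraction $1/(K(2m+1))$ of the positions have their columns in one layer, say in $V_j$. Keep a separated third of these. Choose a site that contains $j$ and is compatible with $D$. Among the full layers allowed for $B$, choose one that contains at most half of the rows of the kept positions, and discard those positions. Let $J$ consist of the columns that remain.

By (G2), each remaining position lies in $R_w$ for at least $pq\nu/2-\sqrt n$ sources $w$. By (3), for large $n$,
$$r\ge\frac{|C'|}{6K(2m+1)}\left(\frac{pq\nu}{2}-\sqrt n\right)\ge\mu n|C'|.$$

### D. End of the Proof

Taking $C'=C$ in (8) and (9), if $C$ is nonempty, gives $(\mu-\eta)|C|\le2$. In all cases, $|C|\le4/\mu$.

Suppose that $E^*_{uv}\ne0$ in a dataset outside $D$. The chain $\{(u,v)\}$ satisfies (3), and its test has $D'\ne D$. Then
$$\mu\le\eta|C|\le4\eta/\mu<\mu,$$
a contradiction. This proves the claim.

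Now take $Z_0=\emptyset$, and let $u\in V_k$ with $k\in D$. For each non-neighbor $w$ of $u$ outside $D$, equation (2) reduces to $\sum_{v\ne u}E^*_{uv}S_{vw}=0$. By (G3) and genericity, these equations have rank $n-1$. So row $u$ vanishes, and $\mathbf E^*=\mathbf 0$.

This covers the noisy case, since a matrix $\mathbf Y$ supported in one dataset vanishes on $Z$ there. It also covers $\mathbf a=\mathbf b$ in the noise-free case.

Finally, let $\mathbf a$ and $\mathbf b$ be supported on cliques, in the noise-free case. By (G4), $\mathbf Y$ has $O(\log^2n)$ nonzero entries. Put these in $Z_0$, and apply the claim with a zero right-hand side at every site. Again $\mathbf E^*=\mathbf 0$.

Thus $G$ is strongly rigid w.h.p., and Proposition III.2 completes the proof of Theorem V.2. ∎
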